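# Exact Rank Tests that Certify Black-Box Posterior Samplers in Identifiable Discrete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior sampler can pass simulation-based calibration and still be wrong on every dataset. This paper gives a rank test for which passing implies accuracy, on average over datasets drawn from the model. The latent variable is discrete, the model can be simulated and evaluated, and $K$ further observations, each with at most $L$ outcomes, identify the latent variable with high probability. The sampler is a memoryless black box that accepts these further observations. Nothing is assumed about the shape of the posterior.

If the sampler is exact, the rank is exactly uniform. For any sampler, the mean rank determines the total variation error of a derived "rollout" sampler, up to a factor of two and a small additive term. At fixed accuracy, $O(K^2L)$ calls certify the rollout in total variation and the original sampler along any given ordering. For $L=2$, every black-box procedure needs $\Omega(K^2/\log^2K)$ operations in the worst case, and needs exponentially many if it never adds observations. For conditionally i.i.d. observations with bounded likelihood ratios, a normalized prior and small residual entropy, a second test needs only $O(K^{3/2}\log K)$ calls.

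## 1 Introduction

We consider the problem of deciding whether a program that claims to sample from a Bayesian posterior really does so. The usual check is simulation-based calibration (SBC) [2, 3, 4]. One draws a latent value and a dataset from the model, runs the program on the dataset, and ranks the true value among the outputs. Saad, Freer, Ackerman and Mansinghka [1] carried rank tests over to combinatorially large domains with their stochastic rank statistic, and used it to assess samplers for partitions and Ising models.

These tests can refute a sampler, but two obstacles keep them from vouching for one. First, the ordering used to form the ranks may miss the error. An ordering whose power does not depend on the domain size exists [1, Theorem 3.7], but it is built from the probabilities of both distributions, and neither is available. Second, each dataset comes with only one exact posterior draw. Ranks must therefore be pooled over datasets, where errors of opposite sign can cancel.

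We remove both obstacles by asking the sampler about larger datasets. Starting from a given dataset, draw a latent value from the sampler, simulate one more observation from it, and repeat. The probability of the resulting trajectory is a product of terms that can each be measured, although the sampler's own output probabilities cannot. This makes the likelihood-ratio ordering on trajectories computable, up to a small noise. The resulting test has the following properties, under the assumptions of Section 2.

1. **It is exact.** If the sampler is correct at all the sample sizes used, the rank is uniform for every model and every computational budget.

2. **It is sound.** Up to small explicit terms, errors push the rank in one direction only, by an amount proportional to total variation distance. The number of simulated datasets needed depends only on the accuracy and confidence.

3. **It treats the sampler as a black box.** The test needs no density, transition kernel or mixing bound. The sampler's answers on different datasets need not be consistent with one another.

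4. **Its dependence on $K$ is nearly optimal.** The cost is quadratic in the number $K$ of added observations. In the worst case no black-box procedure improves this by more than a factor of order $\log^2K$.

5. **It can be accelerated for i.i.d. observations** with bounded likelihood ratios, at the price of giving up the rank form.

Section 2 states the problem and reviews earlier work. Section 3 gives the tests and the theorems. Section 4 works out two examples, and Section 5 treats the Dirichlet process and Ising applications of [1]. The paper is theoretical and reports no experiments.

## 2 The Calibration Problem

Let $Z$ take values in a countable set $\mathcal T$. Let $X_0$ be the dataset of interest, which may be continuous, and let $X_1,\dots,X_K$ be further discrete observations, with $K\ge1$. The model is

$$
p(z,x_{0:K})=p(z,x_0)\prod_{j=1}^K\ell_j(x_j\mid z,x_{<j}),\qquad x_{<j}:=x_{0:j-1}.
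$$

We can simulate from the model, simulate and evaluate each $\ell_j$, and evaluate a function $\tilde p$ that equals $p$ up to a positive factor depending only on $x_0$. The further observations may be more data of the same kind as $X_0$. They may also be coordinates of $Z$, if the sampler allows coordinates to be clamped.

Two numbers describe the model. The first limits how much one observation can reveal. We are given envelopes $s_j$ with

$$
\ell_j(x\mid z,x_{<j})\le s_j(x\mid x_{<j})\ \text{ for all } z,\qquad \sum_x s_j(x\mid x_{<j})\le L. \tag{1}
$$

If an observation has at most $L$ outcomes, take $s_j=1$.

The second measures identification. Call $z'$ *more probable* than $z$ if $\tilde p(z',x_{0:K})>\tilde p(z,x_{0:K})$, breaking ties by a fixed enumeration of $\mathcal T$. Put

$$
\delta:=\Pr\{Z\text{ is not the most probable value given }X_{0:K}\}. \tag{2}
$$

A *sampler* $q$ takes any $x_{0:j}$ with $0\le j\le K$ and returns a draw from some distribution $q(\cdot\mid x_{0:j})$ on $\mathcal T$. It is memoryless: each call uses fresh randomness. Its errors are

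$$
\eta_j:=\mathbb E\,\mathrm{TV}\big(q(\cdot\mid X_{0:j}),\,p(\cdot\mid X_{0:j})\big),\qquad \eta:=\sum_{j=0}^K\eta_j,
$$

and it is *exact* if $\eta=0$.

The user specifies a family $\mathcal F(x_0)$ of events of VC dimension at most $v$. The initial segments of an ordering form such a family with $v=1$. Define

$$
D:=\mathbb E\sup_{E\in\mathcal F(X_0)}\big|q(E\mid X_0)-p(E\mid X_0)\big|. \tag{3}
$$

The absolute value is inside the expectation, so errors on different datasets cannot cancel.

**Problem 2.1.** Find a procedure that accepts an exact sampler with high probability, and accepts any sampler with large $D$ only with small probability.

Ordinary SBC meets only the first requirement. A program that ignores the data and returns a prior draw passes every check whose ordering depends on $z$ alone. Modrák et al. [5] show that data-dependent orderings can in principle expose any error, but their general construction uses the density of the sampler. Cancellation across datasets remains a recognized limitation [6]. Classifier-based calibration [7] estimates a lower bound on a divergence, which is informative only if the classifier finds the discrepancy.

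Upper bounds are available when the sampler can be opened. Domke [8] estimates a symmetrized KL divergence from joint simulations when the approximation has a known density. Bidirectional Monte Carlo [9] and AIDE [10] use the internal weights of the algorithm, and rely on those weights and transitions being implemented correctly. From this work we take the idea of comparing an exact draw with an approximate one so that the evidence cancels.

Black-box testing of samplers was studied by Chakraborty and Meel [11]. The closest work to ours is that of Bhattacharyya et al. [12] and Kumar, Meel and Pote [13]. They estimate output probabilities by clamping coordinates and applying the chain rule. The distribution they compare against must have known normalized probabilities or a trusted conditional sampler, and an intractable posterior offers neither.

Our rollout is the predictive resampling of Fong, Holmes and Walker [14]. It is related to self-reducibility [15] and to sampling by stochastic localization [16]. Our waiting-time estimate is Huber's [17], and testing a program in order to trust a corrected version of it follows Blum, Luby and Rubinfeld [18]. The contributions here are the combination of an exact null distribution with soundness from one exact draw per dataset, the lower bounds, and the faster test for i.i.d. observations.

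## 3 A Family of Exact and Sound Calibration Tests

A *trajectory* is a pair $\omega=(z,x_{1:K})$. A *rollout* from $x_0$ is the trajectory generated as follows. For $j=1,\dots,K$, draw $\hat z\sim q(\cdot\mid x_{<j})$ and then $x_j\sim\ell_j(\cdot\mid\hat z,x_{<j})$. Finally draw $z\sim q(\cdot\mid x_{0:K})$.

Write $q^+(\cdot\mid x_0)$ for the law of this final $z$. It is a posterior sampler that costs $K+1$ calls to $q$. Let $P_{x_0}$ and $Q_{x_0}$ be the conditional laws of a true trajectory and of a rollout, and put

$$
\Delta:=\mathbb E\,\mathrm{TV}(P_{X_0},Q_{X_0}).
$$

Taking marginals, and coupling the two trajectories one step at a time, gives

$$
\mathbb E\,\mathrm{TV}\big(q^+(\cdot\mid X_0),\,p(\cdot\mid X_0)\big)\le\Delta\le\eta. \tag{4}
$$

Algorithm 1 orders trajectories by their probability under the model, multiplied by the times the sampler takes to reproduce their steps.

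---

**Algorithm 1: Stochastic rank under the waiting-time ordering**

*Parameters:* positive integers $m$, $r$ and $B$.

1. Simulate $x_0$ and a true trajectory $\omega_0$ from the model.
2. Generate independent rollouts $\omega_1,\dots,\omega_m$ from $x_0$.
3. Independently for $0\le i\le m$, set $S_i\gets\mathrm{Score}(\omega_i)$ and draw $U_i\sim\mathrm{Uniform}(0,1)$.
4. Return $R\gets\#\{i\ge1:(S_i,U_i)<(S_0,U_0)\}$, comparing pairs lexicographically.

$\mathrm{Score}(z,x_{1:K})$:

1. If $\tilde p(z,x_{0:K})=0$, return $-\infty$.
2. For $j=1,\dots,K+1$, run trials until $r$ of them succeed. A trial draws $\hat z\sim q(\cdot\mid x_{<j})$ and adds an independent $\mathrm{Exp}(1)$ variable to a clock $\tau_j$ that starts at zero.
   - If $j\le K$, the trial succeeds with probability $\ell_j(x_j\mid\hat z,x_{<j})/s_j(x_j\mid x_{<j})$.
   - If $j=K+1$, it succeeds when $\hat z=z$. If $\hat z$ is more probable than $z$, return $-\infty$.
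   - If $B$ trials in total have been run and another is needed, return $+\infty$.
3. Return $\log\tilde p(z,x_{0:K})-\sum_{j\le K}\log s_j(x_j\mid x_{<j})+\sum_{j\le K+1}\log\tau_j$.

---

The tie-breaking rule is that of [1]. Define the *rank bias* $\beta:=2\,\mathbb E[R]/m-1$. All proofs are deferred to the Appendix.

**Theorem 3.1.** Consider any model as in Section 2, any sampler, and any $m,r,B\ge1$. If the sampler is exact, then $R$ is uniform on $\{0,\dots,m\}$. In all cases,

$$
\Delta-2\delta-\sqrt{\frac{K+1}{r}}-\frac{4r(KL+1)}{B}\;\le\;\beta\;\le\;2\Delta. \tag{5}
$$

The size of $\mathcal T$ does not appear in (5). Nor does $\delta$ have to be known in advance. The most probable value minimizes the probability of error, so $\delta\le\Pr\{\hat Z\ne Z\}$ for $\hat Z\sim q(\cdot\mid X_{0:K})$, and this probability can be estimated by simulation.

Once $\Delta$ is known to be small, $q^+$ supplies as many nearly exact draws as we like for a typical dataset. The original sampler can then be checked one dataset at a time. This solves Problem 2.1.

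**Corollary 3.2.** Let $\varepsilon,\alpha\in(0,\tfrac12)$ and suppose that $\delta\le\varepsilon$. There is a test with the following properties.

- It accepts with probability at least $1-\alpha$ if $\eta\le\varepsilon$.
- It accepts with probability at most $\alpha$ if $\Delta>7\varepsilon$ or $D>13\varepsilon$.
- It uses $O(\varepsilon^{-2}\log\frac1\alpha)$ simulated datasets and $O\big((K^2L\,\varepsilon^{-5}+Kv\,\varepsilon^{-4})\log\frac1\alpha\big)$ sampler calls.

The rollout is certified in total variation, while $q$ itself is certified on the chosen events. The next example shows why the two guarantees must differ.

**Example 3.3.** Let $Z$ be uniform on $\{0,1\}^K$, let $X_0$ be empty, and let $X_j=Z_j$. Suppose $q$ is exact on nonempty inputs, but on the empty input is uniform on a randomly chosen half of the cube. Then $\eta_0=1/2$. Until some output repeats, its outputs have the same law as those of the exact sampler, so detecting the error takes $\Omega(2^{K/2})$ calls.

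We next show that the cost and the hypotheses of Corollary 3.2 cannot be much improved. A *black-box procedure* sees the model only by simulating it and by evaluating $p$ and the $\ell_j$. We allow it the normalized $p$. Each simulation, evaluation or sampler call is one *operation*.

Such a procedure is *valid* for a class of models if, for every model in the class and every given event $E$:

- it accepts an exact sampler with probability at least $2/3$; and
- it accepts with probability at most $1/3$ any sampler with $|q(E\mid x_0)-p(E\mid x_0)|\ge1/6$ for all $x_0$.

**Theorem 3.4.** There is an absolute constant $c>0$ for which the following worst-case lower bounds hold.

(a) For large $K$, a procedure valid for all models with $L=2$ and $\delta=0$ needs $cK^2/\log^2K$ operations.

(b) For large $L$, a procedure valid for all models with $K=2$ and $\delta=0$ needs $cL^{1/3}$ operations.

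(c) For large $K$, a procedure as in (a) that calls the sampler on $x_{0:j}$ only for $j\in\{0,1,K\}$ needs $c\,2^{K/3}$ operations.

Part (c) covers SBC at a single sample size with any ordering, test quantity or classifier built from these operations. On the same models, Corollary 3.2 needs $O(K^2)$ operations. Adar [19] proved a quadratic lower bound for the related task of estimating point probabilities from conditional samples. In part (a) the procedure may also evaluate the joint probability.

The models behind part (a) reveal information in a fixed order. Conditionally i.i.d. observations permit a faster test, because one draw $\hat z$ predicts all future observations at once.

Let $X_0$ be empty, let $Z$ have a prior $\pi$ whose normalized probabilities can be evaluated, and let the $X_j$ be i.i.d. from $\ell(\cdot\mid Z)$. Assume that for a known distribution $\nu$ and a constant $\Lambda\ge2$,

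$$
\Lambda^{-1}\le f_z(x):=\ell(x\mid z)/\nu(x)\le\Lambda\quad\text{for all }z,x. \tag{6}
$$

Let $p_k$ and $q_k$ be the predictive laws of $X_{k+1}$ obtained by averaging $\ell(\cdot\mid z)$ over $p(z\mid X_{1:k})$ and over $q(z\mid X_{1:k})$. Define the total excess log loss and the residual entropy by

$$
\mathcal K:=\sum_{k=0}^{K-1}\mathbb E\,\mathrm{KL}(p_k\,\|\,q_k),\qquad h:=H(Z\mid X_{1:K}).
$$

When $h<\infty$, the chain rule for mutual information gives

$$
\sum_{k=0}^{K-1}\mathbb E\,\mathrm{KL}\big(\ell(\cdot\mid Z)\,\|\,q_k\big)=H(Z)-h+\mathcal K. \tag{7}
$$

Thus the area under the sampler's learning curve exceeds the prior entropy by $\mathcal K-h$. This is a form of the area theorem of coding theory [20]. Plain Monte Carlo needs order $K^2$ calls to estimate the area to constant accuracy. The next theorem does better.

**Theorem 3.5.** In the i.i.d. setting (6), let $0<\kappa\le K$ and $\alpha\in(0,\tfrac12)$. There is a test that accepts with probability at least $1-\alpha$ if $\eta\le c\kappa$, and with probability at most $\alpha$ if $\mathcal K\ge\kappa+h$. It makes at most

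$$
C\,\frac{K^{3/2}\max(1,\kappa)^{1/2}}{\kappa^2}\,\log\frac{2K}{\kappa}\,\log\frac1\alpha
$$

sampler calls. The constants $c,C>0$ depend only on $\Lambda$.

Two choices of $\kappa$ are useful. We fix $\alpha$ and $\Lambda$ in both.

*Prediction.* Take $\kappa=\varepsilon K$ with $1/K\le\varepsilon\le1$. Then $O(\varepsilon^{-3/2}\log\frac2\varepsilon)$ calls certify that the sampler's average log loss per observation is within $\varepsilon+h/K$ of the Bayes optimum. This number of calls depends on neither $K$ nor $\mathcal T$.

*Posterior accuracy.* Take $\kappa=\varepsilon^2$ and suppose $h\le\varepsilon^2$. By the chain rule and Pinsker's inequality, the rollout from $X_{1:k}$ satisfies

$$
\Delta\le\sqrt{\mathcal K/2}+\Pr\{\hat Z\ne Z\},\qquad \hat Z\sim q(\cdot\mid X_{1:K}),
$$

for every $k$. The last term can be estimated directly. It is at most $\eta_K+h$, since $1-u\le-\log u$. Comparing $q$ with $q^+$ as in Corollary 3.2 then solves Problem 2.1 with $O(K^{3/2}\log K)$ calls, for fixed $\varepsilon$ and $v$.

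## 4 Examples

In these examples the sampler is never given a modified model. It only receives more observations.

### 4.1 Regression with a finite response

Let $\mathcal T$ be finite, and let the observations be i.i.d. given $Z$. Each consists of a discrete covariate, whose law does not involve $z$, and a response with $L$ possible values. The probability of the covariate is then an envelope of mass $L$.

Suppose that $\sum_x\sqrt{\ell(x\mid z)\,\ell(x\mid z')}\le1-\gamma$ whenever $z\ne z'$. A union bound for the maximum likelihood estimate gives $\delta\le|\mathcal T|e^{-\gamma K}$. Corollary 3.2 therefore applies with

$$
K=\big\lceil\gamma^{-1}\log(|\mathcal T|/\varepsilon)\big\rceil.
$$

The cost is polynomial in $\log|\mathcal T|$ and $1/\gamma$, however many modes the posterior has.

### 4.2 Binary strings

Let $Z\in\{0,1\}^d$ have any prior that can be simulated and evaluated. Each observation reports a uniformly random index $i$ and the bit $Z_i$, flipped with probability $1/4$. Then (1) holds with $L=3/2$ and (6) holds with $\Lambda=2$.

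A majority vote on each coordinate, together with Fano's inequality, shows that $K=O(d\log(d/\varepsilon))$ observations give $\delta\le\varepsilon$ and $h\le\varepsilon^2$. At fixed accuracy the rank test uses $\tilde O(d^2)$ calls and the test of Theorem 3.5 uses $\tilde O(d^{3/2})$, on a domain of size $2^d$.

## 5 Applications

Here the further observations are coordinates of $Z$, so $\delta=0$. The sampler must accept clamped coordinates. A single-site Markov chain does this by leaving them fixed.

### 5.1 Dirichlet process mixture models

Let $X_0$ consist of $k$ points from a conjugate Dirichlet process mixture, and let $Z$ be their partition. Then $p(z,x_0)$ has a closed form. Number the blocks in order of first appearance and let $X_j$ be the block containing point $j$, so that $K=k$ and $L\le k$.

At fixed accuracy, $O(k^3)$ calls certify the rollout in total variation over all partitions. They also certify all pairwise co-clustering probabilities of the original sampler simultaneously, since these events have $v=O(\log k)$. The experiment in [1, Section 5.1] compares the sampler's output, averaged over datasets, with the prior. The guarantee here bounds the average of the errors on individual datasets.

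### 5.2 Ising models

Let $Z$ be an Ising configuration on $d$ sites, with any couplings and temperature, and let $X_0$ be empty. Suppose, as in [1, Section 5.2], that some exact samples are available. Revealing the spins one at a time gives $K=d$ and $L=2$, and the Hamiltonian supplies $\tilde p$.

At fixed confidence, $O(\varepsilon^{-2})$ exact samples certify the rollout of a candidate sampler to total variation $O(\varepsilon)$. This number does not grow with the lattice. No probe statistics have to be chosen, and the partition function is not needed.

## 6 Conclusion

For discrete models that further observations identify gradually, calibration can be made sound at polynomial cost while keeping an exactly uniform rank. In the black-box setting, the further observations are necessary and the quadratic cost is nearly optimal.

The guarantees have three limits. They are averages over datasets from the model, and do not cover an arbitrary misspecified dataset. A sampler is guaranteed to pass only if it is accurate at all the sample sizes used. The polynomial costs may also be large in practice. The optimal exponent for i.i.d. observations and an exact analogue for continuous parameters remain open.

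## A Appendix: Proofs

### A.1 Uniformity and bias of the rank

Fix $x_0$ and write $P=P_{x_0}$ and $Q=Q_{x_0}$. For a trajectory $\omega$ with $P(\omega)>0$, let $a_j$ be the success probability of a trial in stage $j$ of Score. By the definition of a rollout,

$$
Q(\omega)=\prod_{j=1}^{K}s_j(x_j\mid x_{<j})\prod_{j=1}^{K+1}a_j. \tag{8}
$$

Give each stage an infinite sequence of trials. The *ideal score* $S^\circ$ is computed from these same trials, ignoring both the budget $B$ and the early return in stage $K+1$. If $a_j=0$, set $\tau_j=\infty$. If $P(\omega)=0$, set $S^\circ=-\infty$.

**Lemma A.1.** Let $\omega\sim P$ and $\omega'\sim Q$ be independent and independently scored. Then

$$
2\Pr\{S^\circ(\omega)>S^\circ(\omega')\}-1\ \ge\ \mathrm{TV}(P,Q)-\sqrt{(K+1)/r}.
$$

*Proof.* On the clock of stage $j$, trials form a Poisson process of rate one, so successes form a Poisson process of rate $a_j$. Hence $\tau_j=\Gamma_j/a_j$, where the $\Gamma_j$ are independent $\mathrm{Gamma}(r,1)$ variables whose law does not depend on the trajectory. By (8),

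$$
S^\circ(\omega)=\log\frac{P(\omega)}{Q(\omega)}+\sum_{j=1}^{K+1}\log\Gamma_j+\text{a function of }x_0.
$$

For a pair of trajectories put $A=P(\omega)Q(\omega')$ and $A'=P(\omega')Q(\omega)$. If $A+A'>0$, the difference of their scores is $\log(A/A')+\xi$, possibly infinite. Here $\xi$ is continuous and symmetric, and its law is the same for every pair. Since $\operatorname{Var}\log\Gamma_j=\sum_{i\ge r}i^{-2}\le2/r$, we have $\mathbb E|\xi|\le2\sqrt{(K+1)/r}$.

Exchanging $\omega$ and $\omega'$ exchanges $A$ and $A'$. The left side of the lemma is therefore

$$
\sum_{\omega,\omega'}A\;\mathbb E\operatorname{sign}\Big(\log\frac A{A'}+\xi\Big)
=\frac12\sum_{\omega,\omega'}|A-A'|\,\Pr\Big\{|\xi|<\Big|\log\frac A{A'}\Big|\Big\}.
$$

Now $|A-A'|=(A+A')\tanh\big(\tfrac12|\log(A/A')|\big)$. On the event $|\xi|\ge|\log(A/A')|$, this is at most $(A+A')|\xi|/2$. Since $\sum(A+A')=2$, the last display is at least

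$$
\tfrac12\sum_{\omega,\omega'}|A-A'|-\tfrac12\mathbb E|\xi|.
$$

The first term equals $\mathrm{TV}(P\otimes Q,\,Q\otimes P)$, which is at least $\mathrm{TV}(P,Q)$. ∎

**Lemma A.2.** For every sampler, a rollout receives the score $+\infty$ with probability at most $2r(KL+1)/B$.

*Proof.* Let $j\le K$. Given $x_{<j}$, a rollout chooses $x_j$ with probability $a_js_j(x_j\mid x_{<j})$, and stage $j$ then needs $r/a_j$ trials on average. By (1), stage $j$ needs at most $rL$ trials in expectation. By Markov's inequality, the first $K$ stages need more than $B/2$ trials with probability at most $2rKL/B$.

Put $t=\lfloor B/2\rfloor$. Given $x_{0:K}$, the rollout's $z$ and the first $t$ draws of stage $K+1$ are i.i.d. If that stage has not stopped after $t$ draws, then $z$ is the most probable of these $t+1$ values and occurs at most $r$ times among them. At most $r$ of the $t+1$ positions can have this property. By exchangeability, its probability is at most $r/(t+1)\le2r/B$. ∎

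*Proof of Theorem 3.1.* If the sampler is exact, then $P=Q$ almost surely by (4). Given $x_0$, the pairs $(S_i,U_i)$ are then i.i.d. and almost surely distinct, so $R$ is uniform.

In general $\beta=2\Pr\{(S_0,U_0)>(S_1,U_1)\}-1$. Replacing $\omega_1$ by an independent draw from $P$ makes this probability $1/2$ and changes it by at most $\Delta$. This proves the upper bound.

For the lower bound, observe that $S_0\ge S_0^\circ$ unless a more probable value than $Z$ is found, which has probability at most $\delta$. Likewise $S_1\le S_1^\circ$ unless the budget runs out. By Lemma A.2,

$$
\Pr\{S_0>S_1\}\ge\Pr\{S_0^\circ>S_1^\circ\}-\delta-2r(KL+1)/B.
$$

Apply Lemma A.1 and average over $X_0$. ∎

### A.2 The certificate

*Proof of Corollary 3.2.* Take $m=1$, $r=\lceil4(K+1)/\varepsilon^2\rceil$ and $B=\lceil8r(KL+1)/\varepsilon\rceil$. Then (5) gives

$$
\Delta-3\varepsilon\le\beta\le2\Delta.
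$$

Let $\hat\beta$ be the mean of $2R-1$ over $n=\lceil2\varepsilon^{-2}\log(2/\alpha)\rceil$ independent runs.

Define $D^+$ as in (3), with $q^+$ in place of $p$. By (4), $|D-D^+|\le\Delta$. On each of $n$ simulated datasets, draw $t$ values from $q$ and $t$ from $q^+$, and record the largest difference of empirical frequencies over $\mathcal F(x_0)$. Let $\hat D$ be the mean of these records.

The expected uniform deviation of $t$ i.i.d. draws over a class of VC dimension $v$ is $O(\sqrt{v/t})$ [23, Chapter 13]. So some $t=O(v/\varepsilon^2)$ gives $|\mathbb E\hat D-D^+|\le\varepsilon$.

Accept if $\hat\beta\le3\varepsilon$ and $\hat D\le4\varepsilon$. By Hoeffding's inequality, each one-sided deviation of $\hat\beta$ or $\hat D$ from its mean by $\varepsilon$ has probability at most $\alpha/2$. There are three cases.

- If $\eta\le\varepsilon$, then $\beta\le2\varepsilon$ and $D^+\le\eta_0+\Delta\le2\varepsilon$, so $\mathbb E\hat D\le3\varepsilon$.
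- If $\Delta>7\varepsilon$, then $\beta>4\varepsilon$.
- If $\Delta\le7\varepsilon$ and $D>13\varepsilon$, then $D^+>6\varepsilon$, so $\mathbb E\hat D>5\varepsilon$.

These give the stated acceptance probabilities. The number of calls is at most $n\big(2B+K+1+t(K+2)\big)$. ∎

### A.3 Lower bounds

All three parts of Theorem 3.4 use one construction. Fix a depth $d$, a finite set of labels, and integers $N<N'$ with $(N'/N)^d\ge2$. In a *small* tree of depth $d$, each internal node has children indexed by an independent, uniformly random set of $N$ labels. A *large* tree uses $N'$ labels in the same way.

For each $u\in\{1,\dots,U\}$ and $e,b\in\{0,1\}$, build a tree. Its size is decided by a fair bit $\sigma_u$, with these bits independent across $u$, in one of two ways:

- in *world 0*, the tree is large exactly when $e=\sigma_u$;
- in *world 1*, the tree is large exactly when $b=\sigma_u$.

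Let $Z=(u,e,b,\text{leaf})$ be uniform over all leaves of all trees, and let $X_0=(u,e)$. The further observations reveal $b$ and then the labels along the path to the leaf, so $\delta=0$. Both worlds have $2U(N^d+N'^d)$ leaves. Evaluating $p$ therefore only tests whether a path exists.

In both worlds the sampler chooses $b$ by a fair coin, unless $b$ has been observed. It then returns a uniform leaf consistent with its input, or a fixed symbol if there is none. This sampler is exact in world 0. In world 1, the posterior probability of $b=\sigma_u$ is at least $2/3$, so the sampler errs by at least $1/6$ on the event $\{b=0\}$ for every $x_0$.

A valid procedure must therefore have acceptance probabilities in the two worlds that differ by at least $1/3$.

Let the procedure use at most $T$ operations, and take $U$ much larger than $T^2$. In either world a simulation picks $u$ uniformly. If that $u$ has not appeared before, then $\sigma_u$ is still fair given the history, so $(e,b)$ is uniform as well.

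*Proof of Theorem 3.4(a).* Let the labels be strings of $a=\lceil4\log_2d\rceil$ bits, revealed one bit at a time. Take $N=2^{a-1}$ and $N'=\lceil(1+1/d)N\rceil$. Then $L=2$. Choose $d=\Theta(K/\log K)$ with $da+1\le K$, and pad with constant observations. We show that $T\le c_0d^2$ operations do not suffice, for a small constant $c_0$.

*Revealing the trees.* A *probe* reveals whether a label of unknown status is present at a node. A node is *untouched* if none of its labels has known status. Every operation can be carried out by the following steps.

1. Check the complete labels of the given prefix in order, probing when necessary. Stop at the first absent label.
2. To choose a child of an untouched node when no bits of its label are prescribed, pick a uniform label and mark it present.
3. To choose a child in any other case, inspect the admissible labels in uniformly random order, probing when necessary, until one is present or none remains.

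Within a tree, all subtrees at a given depth have equally many leaves, so these steps return a uniform consistent leaf. Given the tree sizes and the history, each label set remains uniform subject to the known statuses. For step 2 this holds by symmetry.

*An ideal experiment.* Run the same steps, but answer each probe by a fair coin and let simulations pick $(u,e,b)$ uniformly. Stop all experiments, and reject, on reaching $1000T$ probes. Until then at most $1001T$ labels are known at any node, which is at most $2^a/4$ for large $d$.

In the ideal experiment, step 1 and each use of step 3 take at most two probes in expectation. Only the first child choice in an operation can have prescribed bits. In each later use of step 3, the first label inspected is unknown and present with probability at least $3/8$. When this happens, the rest of the path is untouched and needs no probes.

An operation thus uses at most $2+2(1+8/3)<10$ probes in expectation. The ideal experiment is stopped with probability at most $1/100$.

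*Comparison.* In either world, whatever the tree sizes and the history, a probe succeeds with probability

$$
\tfrac12+O\big(1/d+T/2^a\big)=\tfrac12+O(1/d).
$$

By the chain rule, the KL divergence from either stopped experiment to the stopped ideal one is $O(T/d^2+T^2/U)$. For small $c_0$ and large $U$, Pinsker's inequality bounds their total variation distance by $1/100$.

Each real experiment is then stopped with probability at most $2/100$. Its acceptance probability without stopping is within $3/100$ of the ideal one. The two worlds differ by at most $6/100$, so the procedure is not valid. ∎

*Proof of Theorem 3.4(b) and (c).* Take $d=1$ with $L$ labels, $N=\lceil L^{2/3}\rceil$ and $N'=2N$. Reveal the label as a single observation, so that $K=2$. Each operation now either tests one label or draws a uniform present label.

In the ideal experiment, a draw returns a uniform label, and a tested label is present only if it was drawn earlier from that tree. Suppose $T\le L/2$. In either world, testing an unknown label succeeds with probability at most $4N/L$. A draw returns a known label with probability at most $T/N$, and is otherwise uniform over the unknown labels.

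Coupling one operation at a time bounds the distance to the ideal experiment by

$$
O\big(TN/L+T^2/N+T^2/U\big).
$$

This is below $1/10$ when $T\le cL^{1/3}$, which proves (b).

For (c), use $2^{K-1}$ labels and reveal them one bit at a time. A procedure that calls the sampler only with $j\in\{0,1,K\}$ has exactly the operations just analyzed. ∎

### A.4 The test for i.i.d. observations

In this subsection $C$ and $c$ depend only on $\Lambda$. Put $\theta=\Lambda^{-2}$ and $a_z=f_z/\Lambda\in[\theta,1]$, and set

$$
V=K\max(1,\kappa),\qquad w=\lceil\sqrt V\rceil,\qquad t=\Big\lceil\theta^{-1}\log\frac{2K}{\theta\kappa}\Big\rceil.
$$

Simulate $(Z,X_{1:K})$ and let $G_k=\mathrm{KL}(\ell(\cdot\mid Z)\,\|\,q_k)$. To estimate $G_k$, draw $\hat z_1,\dots,\hat z_t$ from $q(\cdot\mid X_{1:k})$ and fresh $Y_1,\dots,Y_K$ from $\ell(\cdot\mid Z)$. Define

$$
\hat G_k=\frac1K\sum_{y\in(Y_1,\dots,Y_K)}\Big[\log a_Z(y)+\sum_{i=1}^t\frac1i\prod_{l=1}^i\big(1-a_{\hat z_l}(y)\big)\Big].
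$$

This uses the series $-\log a=\sum_{i\ge1}(1-a)^i/i$, as in inverse binomial sampling [22]. We have $|\hat G_k|\le\log(1/\theta)$, and

$$
0\le G_k-\mathbb E[\hat G_k\mid Z,X_{1:K}]\le\frac{(1-\theta)^t}{\theta}\le\frac{\kappa}{2K}. \tag{9}
$$

The expression in square brackets is affine in $a_{\hat z_l}(y)$. The absolute value of its coefficient is at most

$$
\rho_l:=\theta^{-1}(1-\theta)^{l-1}. \tag{10}
$$

Split $\{0,\dots,K-1\}$ into $\lceil K/w\rceil$ intervals of length at most $w$. Choose $k_I$ uniformly in each interval $I$, using independent randomness for different intervals, and set

$$
W=\log\pi(Z)+\sum_I|I|\,\hat G_{k_I}.
$$

The next lemma shows that these few sample sizes suffice when the sampler is exact. Its first step is a version of Montanari's pinning argument [21].

**Lemma A.3.** If the sampler is exact, then $\xi:=W-\mathbb E[W\mid Z,X_{1:K}]$ satisfies $\mathbb E\xi^2\le CV$.

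*Proof.* Define

$$
g_k(x)=\mathbb E[f_Z(x)\mid X_{1:k}],\qquad \Sigma_k(x,x')=\operatorname{Cov}\big(f_Z(x),f_Z(x')\mid X_{1:k}\big).
$$

Norms are taken in $L^2(\nu)$ and $L^2(\nu\otimes\nu)$. Put $d_k=\mathbb E\|g_{k+1}-g_k\|^2$. Since $(g_k)$ is a martingale bounded by $\Lambda$, we have $\sum_kd_k\le\Lambda^2$.

Bayes' rule gives

$$
g_{k+1}(x)-g_k(x)=\Sigma_k(x,X_{k+1})/g_k(X_{k+1}),
$$

and $X_{k+1}$ has conditional law $g_k\nu$. Hence $d_k\ge\mathbb E\|\Sigma_k\|^2/\Lambda$. By the Cauchy–Schwarz inequality,

$$
\sum_{k<K}\mathbb E\|\Sigma_k\|\le C\sqrt K. \tag{11}
$$

Condition on $(Z,X_{1:K})$. The variables $Y_i$ contribute at most $C/K$ to the variance of $\hat G_k$. After averaging them out, $\hat G_k$ is an affine function of each $f_{\hat z_l}$, with linear part $\langle\phi_l,f_{\hat z_l}\rangle$. The function $\phi_l$ does not depend on $\hat z_l$, and $|\phi_l|\le\rho_l$ by (10).

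The variance over $\hat z_l$ alone is therefore $\langle\phi_l,\Sigma_k\phi_l\rangle\le\rho_l^2\|\Sigma_k\|$. The Efron–Stein inequality [23, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its expected one-variable variances. It gives

$$
\operatorname{Var}(\hat G_k\mid Z,X_{1:K})\le C\big(\|\Sigma_k\|+1/K\big).
$$

Next, (6) implies $|G_k-G_{k'}|\le\Lambda^2\|g_k-g_{k'}\|$. Thus for $k\in I$,

$$
\mathbb E(G_k-G_{\min I})^2\le C\sum_{j\in I}d_j.
$$

The intervals contribute conditionally independent terms to $W$. Combining the last two bounds with (9) and (11),

$$
\mathbb E\xi^2\le\sum_I|I|\sum_{k\in I}\mathbb E\big(\hat G_k-G_{\min I}\big)^2\le Cw\Big(\sqrt K+1+\frac{\kappa^2}{K}+w\Big)\le CV.
$$

The final step uses $\sqrt K\le\sqrt V$ and $\kappa^2/K\le\kappa\le\sqrt V$. ∎

*Proof of Theorem 3.5.* Let $\lambda=c_1\kappa/V$ for a sufficiently small $c_1=c_1(\Lambda)$. Note that $\lambda\le c_1/K$. Take $n=\lceil16\log(1/\alpha)/(\lambda\kappa)\rceil$ independent copies of

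$$
F=1+\lambda(\kappa/2-W),
$$

and accept if their product is at least $1/\alpha$. Each factor is positive, because $W\le K\log(1/\theta)$. The number of calls is $n\lceil K/w\rceil t$, which has the stated order.

*Soundness.* Suppose that $\mathcal K\ge\kappa+h$. By (6), both $\mathcal K$ and $I(Z;X_{1:K})$ are finite, so $h$ and $H(Z)$ are finite. From (7) and (9),

$$
\mathbb EW\ge\mathcal K-h-\kappa/2\ge\kappa/2.
$$

Thus $\mathbb EF\le1$, and Markov's inequality bounds the acceptance probability by $\alpha$.

*Completeness.* Suppose that $\eta\le c\kappa$. Couple each sampler call maximally with an exact posterior draw, and let $W^{\rm ex}$ be the statistic computed from the exact draws. By (10), the difference $\zeta=W-W^{\rm ex}$ satisfies

$$
\mathbb E|\zeta|\le\eta\sum_l\rho_l\le\kappa/4
$$

when $c$ is small. Also $|\zeta|\le CK$, so $\mathbb E\zeta^2\le CV$.

From here on, $G_k$ and $\xi$ refer to the exact sampler. The sum

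$$
M=\sum_{k<K}\Big(G_k-\log\frac{f_Z(X_{k+1})}{g_k(X_{k+1})}\Big)
$$

has bounded martingale increments for the filtration generated by $(Z,X_{1:k})$. Hence $\mathbb EM=0$ and $\mathbb EM^2\le CK$. By (9) and Bayes' rule,

$$
\mathbb E[W^{\rm ex}\mid Z,X_{1:K}]\le\log\pi(Z)+\sum_{k<K}G_k=\log p(Z\mid X_{1:K})+M\le M.
$$

It follows that $W\le\bar W:=M+\xi+\zeta$. The bounds above and Lemma A.3 give

$$
|\bar W|\le CK,\qquad \mathbb E\bar W\le\kappa/4,\qquad \mathbb E\bar W^2\le CV.
$$

Put $y=\lambda(\kappa/2-\bar W)$. For small $c_1$ we have $|y|\le1/2$, so $F^{-1}\le(1+y)^{-1}\le1-y+2y^2$. Therefore

$$
\mathbb EF^{-1}\le1-\lambda\kappa/4+C\lambda^2V\le1-\lambda\kappa/8.
$$

Markov's inequality, applied to the reciprocal of the product, bounds the rejection probability by $\alpha^{-1}e^{-n\lambda\kappa/8}\le\alpha$. ∎
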